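# A short proof of a 3-approximation for metric uncapacitated facility location

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shmoys, Tardos, & Aardal proved that the uncapacitated facility location problem can be approximated within a factor of 3.16 in deterministic polynomial time, when the assignment costs are symmetric and obey the triangle inequality. We give a short proof of this theorem, with the factor 3. As in the original, facility costs and client demands may be non-uniform, and the guarantee holds against the linear programming relaxation.

Each facility is given a toll. The clients are taken in any order, and each selects the facility that minimizes toll plus distance; that facility is opened and its toll is abolished. At the end, every client uses its nearest open facility. The analysis consists of two inequalities: the total cost, tolls included, starts at no more than three times the optimum, and it never increases.

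## 1 Introduction

In the *uncapacitated facility location problem*, one pays $f_i$ to open a facility at location $i$, and $c_{ij}$ for each unit of demand that it supplies to a client at location $j$. All demand must be supplied from open facilities, at the least total cost. We consider only the metric case, in which the $c_{ij}$ are symmetric and obey the triangle inequality. A *$\rho$-approximation algorithm* runs in polynomial time and returns a solution that costs at most $\rho$ times the optimum. The main theorem of Shmoys, Tardos, & Aardal [19, Theorem 14] is that this problem has a deterministic 3.16-approximation algorithm. They solve a linear program, filter its solution at a random threshold, round by clustering, and then derandomize. Our purpose is to give a simpler proof of that theorem. We do not treat their capacitated and 2-level variants.

The constant has since been improved many times. Chudak & Shmoys [7] reached $1+2/e$, Jain, Mahdian, Markakis, Saberi, & Vazirani [12] reached 1.61, and Li [15] reached 1.488. Building on work on the $k$-median problem [5, 17], Hajiaghayi, Mahdian, & Mirrokni [11] recently attained the hardness threshold $1.463\ldots$ of Guha & Khuller [9].

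More relevant here are the short proofs, several of which give the factor 3. Randomized rounding [20, Section 5.8] uses optimal primal and dual solutions, and clusters the clients in order of dual value. The primal-dual algorithm of Jain & Vazirani [13] raises dual variables and then prunes conflicting facilities. Local search gives $3+\epsilon$ through a suitably constructed family of test moves; see Arya et al. [2] and Gupta & Tangwongsan [10]. For the greedy algorithm that repeatedly buys a most cost-effective star, the factor 3 follows quickly from Lemmas 2 and 3 in the arXiv version of [12], both of which rest on the order in which clients are served.

The simplest earlier proof that we know, and the closest to ours, is that of Mettu & Plaxton [16], together with its treatment by duality due to Archer, Rajagopalan, & Shmoys [1]. Each facility receives a radius. The facilities are scanned by increasing radius, and each is opened unless an open facility lies within twice its radius. The analysis has four parts:

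1. the radii yield a lower bound on the optimum;
2. the balls around the open facilities are disjoint, so that each client is charged for at most one of them;
3. each rejected facility is near an open facility of no larger radius;
4. each client's charge is bounded, with separate arguments according to whether the client lies in the ball of an open facility.

We keep a version of the first part (Lemma 1) and replace the other three by a single application of the triangle inequality (Lemma 2). Our algorithm needs no priority order and no test for conflicts. The proof needs no disjointness, no classification of clients, and no duality. The reason is that a facility can be a client's best choice only if no alternative is much cheaper for the clients around that facility. Abolishing its toll therefore saves those clients enough to pay for opening it, whatever has happened before.

Several ingredients have precedents. Our toll is twice the Mettu–Plaxton radius for the facility cost $f_i/2$, and radii for scaled costs appear in [1]. Berns, Hegeman, & Pemmaraju [3] use the minimum of radius plus distance in a lower bound. Peng & Tang [18] select facilities by penalized distance in an online algorithm, and Buhai et al. [4] study greedy bids in which distances are scaled up. Paying for a facility out of the savings of clients who switch to it is standard in local search and in [12]. The estimate in Lemma 2 is related to the fact, used by Fotakis [8], that a location not worth opening must have an open facility nearby. Finally, the analysis in [11] uses a potential with artificial distances that eventually become true ones. What we believe to be new is the toll-removal algorithm, and the observation that every one of its steps pays for itself. The guarantees themselves were already known.

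Section 2 contains the whole proof and relies on no outside result. Section 3, which is not needed for the theorem of [19], shows that one further standard step gives the factor 2.

## 2 The uncapacitated facility location problem

The input consists of a set $N$ of $n$ locations, with non-empty subsets $F$ of facilities and $D$ of clients. Facility $i$ has an opening cost $f_i\ge 0$, and client $j$ has a demand $d_j>0$. The distances $c_{ij}$, $i,j\in N$, are non-negative and symmetric, and obey the triangle inequality. All data are rational. Opening a non-empty set $O\subseteq F$ and assigning each client to a nearest member of $O$ costs $f(O)+c(O)$, where

$$f(O)=\sum_{i\in O}f_i,\qquad c(O)=\sum_{j\in D}d_j\min_{i\in O}c_{ij}.$$

A *fractional solution* is a pair $(x,y)$ satisfying

$$\sum_{i\in F}x_{ij}=1\quad (j\in D),\qquad 0\le x_{ij}\le y_i\quad (i\in F,\ j\in D). \tag{1}$$

Its facility cost is $f(y)=\sum_i f_iy_i$, and its assignment cost is $c(x)=\sum_{i,j}d_jc_{ij}x_{ij}$. The 0-1 solutions of (1) are the solutions of the original problem. Fractional solutions will appear only in the analysis.

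Write $z^+=\max\{z,0\}$. The *initial toll* of facility $i$ is the least $\tau_i\ge 0$ such that

$$\sum_{j\in D}d_j(\tau_i-2c_{ij})^+=f_i. \tag{2}$$

As a function of $\tau_i$, the left side is continuous, non-decreasing, piecewise linear, and unbounded, and it vanishes at 0. Hence $\tau_i$ exists, and it can be computed by sorting the breakpoints $2c_{ij}$ and solving one linear equation.

**The toll algorithm.** Start with $O=\emptyset$ and with current tolls $t_i=\tau_i$. For each client $j$, in any order, select a facility $i\in F$ that minimizes $t_i+c_{ij}$, put $i$ in $O$, and set $t_i=0$. At the end, assign every client to a nearest facility in $O$.

At any point in the algorithm, define the *price* of client $j$ and the *potential* by

$$p_j=\min_{i\in F}\,(t_i+c_{ij}),\qquad \Phi=f(O)+\sum_{j\in D}d_jp_j.$$

We first bound the potential at the start.

**Lemma 1** *Initially, $\Phi\le f(y)+3c(x)$ for every fractional solution $(x,y)$.*

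**Proof:** For all $i\in F$ and $j\in D$ we have $p_j\le\tau_i+c_{ij}\le(\tau_i-2c_{ij})^++3c_{ij}$. Averaging over $i$ with weights $x_{ij}$, and using $x_{ij}\le y_i$, gives

$$p_j\le\sum_{i\in F}y_i(\tau_i-2c_{ij})^++3\sum_{i\in F}c_{ij}x_{ij}.$$

Multiply by $d_j$, sum over $j$, and apply (2). ■

Next we show that each opening pays for itself.

**Lemma 2** *No step of the toll algorithm increases $\Phi$.*

**Proof:** Selecting an open facility changes nothing, so suppose that client $j$ selects $i\notin O$. Let $k$ be any client, and let $h$ be a facility that attains its price $p_k$ just before the step. By the choice of $i$ and the triangle inequality,

$$\tau_i+c_{ij}\;\le\;t_h+c_{hj}\;\le\;t_h+c_{hk}+c_{ik}+c_{ij}\;=\;p_k+c_{ik}+c_{ij},$$

and so $p_k\ge\tau_i-c_{ik}$. The step replaces $p_k$ by $\min\{p_k,c_{ik}\}$, which lowers it by

$$(p_k-c_{ik})^+\;\ge\;(\tau_i-2c_{ik})^+.$$

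By (2), the sum $\sum_k d_kp_k$ falls by at least $f_i$, while $f(O)$ rises by exactly $f_i$. ■

It remains to observe that nobody pays a toll at the end. If client $j$ selected $i$, then $c_{ij}\le\tau_h+c_{hj}$ for every facility $h$ that is never opened. Since open facilities have no toll, the final price of $j$ is its distance to $O$. The final potential is therefore the cost of the solution, and the two lemmas give

$$f(O)+c(O)\;\le\;f(y)+3c(x)\qquad\text{for every fractional solution }(x,y). \tag{3}$$

Computing the tolls takes $\mathcal O(n^2\log n)$ arithmetic operations and comparisons, and the rest takes $\mathcal O(n^2)$, all on numbers of polynomial length. Choosing $(x,y)$ to be optimal in (3), we arrive at the theorem of [19], with 3 in place of 3.16.

**Theorem 3** *The toll algorithm is a deterministic 3-approximation algorithm for metric uncapacitated facility location, with arbitrary non-negative facility costs and positive demands. Its solution costs at most 3 times the optimum of the linear relaxation (1).*

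This analysis of the algorithm is tight. Place on a line one client of unit demand, a facility of cost $\epsilon>0$ at distance 1 from it, and a facility of cost 0 at distance 3 from it. The tolls are $2+\epsilon$ and 0. The algorithm selects the second facility and pays 3, whereas using the first costs $1+\epsilon$.

## 3 A scaling and augmentation algorithm

In the example above, opening one more facility would repair the solution. We now exploit this in general, using the cost scaling and augmentation idea of Charikar & Guha [6]. The bound on the assignment cost below is the usual one for solutions that no single opening improves [14, 2].

First run the toll algorithm with every facility cost doubled. Let $a_j$ denote the distance from client $j$ to the current set $O$. Then examine each facility $i$ once, in any order, and add it to $O$ if

$$\sum_{j\in D}d_j(a_j-c_{ij})^+>2f_i. \tag{4}$$

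This pass takes $\mathcal O(n^2)$ operations.

**Lemma 4** *For every fractional solution $(x,y)$, the resulting set $O$ satisfies*

1. $2f(O)+c(O)\le 2f(y)+3c(x)$;
2. $c(O)\le 2f(y)+c(x)$.

**Proof:** Before the pass, the first inequality is (3) for the doubled costs. The left side of (4) is the amount by which opening $i$ reduces $c(O)$, so each addition preserves that inequality.

Just after $i$ is examined, (4) is false, since its left side is 0 if $i$ is open. It remains false because the $a_j$ never increase. For the final distances, average the inequality $a_j\le(a_j-c_{ij})^++c_{ij}$ as in Lemma 1. This gives

$$c(O)=\sum_{j\in D}d_ja_j\le\sum_{i\in F}y_i\sum_{j\in D}d_j(a_j-c_{ij})^++c(x)\le 2f(y)+c(x),$$

which is the second inequality. ■

Adding the two inequalities and dividing by 2 gives $f(O)+c(O)\le 2\bigl(f(y)+c(x)\bigr)$, which proves our last result.

**Theorem 5** *The toll algorithm with doubled facility costs, followed by one augmentation pass, is a deterministic 2-approximation algorithm for metric uncapacitated facility location. This guarantee also holds against the linear relaxation (1).*

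## References

[1] A. Archer, R. Rajagopalan, and D. B. Shmoys. Lagrangian relaxation for the $k$-median problem: new insights and continuity properties. In *Proceedings of the 11th Annual European Symposium on Algorithms*, pages 31–42, 2003.

[2] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 33:544–562, 2004.

[3] A. Berns, J. Hegeman, and S. V. Pemmaraju. Super-fast distributed algorithms for metric facility location. arXiv:1308.2473, 2013.

[4] R.-D. Buhai, V. Cohen-Addad, H. Fleischmann, A. Gupta, A. Jubés Monforte, M. R. Pittu, M. Stouras, O. Svensson, and L. Vogl. A better-than-2 approximation for $k$-median, Part I: The power of general bids. arXiv:2610.18144, 2026.

[5] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

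[6] M. Charikar and S. Guha. Improved combinatorial algorithms for facility location problems. *SIAM J. Comput.*, 34:803–824, 2005.

[7] F. A. Chudak and D. B. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. *SIAM J. Comput.*, 33:1–25, 2003.

[8] D. Fotakis. A primal-dual algorithm for online non-uniform facility location. *J. Discrete Algorithms*, 5:141–148, 2007.

[9] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 31:228–248, 1999.

[10] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[11] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[12] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *J. ACM*, 50:795–824, 2003. Also arXiv:cs/0207028.

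[13] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48:274–296, 2001.

[14] M. R. Korupolu, C. G. Plaxton, and R. Rajaraman. Analysis of a local search heuristic for facility location problems. *J. Algorithms*, 37:146–188, 2000.

[15] S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Inform. and Comput.*, 222:45–58, 2013.

[16] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 32:816–832, 2003.

[17] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[18] B. Peng and Z. G. Tang. Random-order online facility location beyond uniform opening costs. arXiv:2607.22496, 2026.

[19] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *Proceedings of the 29th Annual ACM Symposium on Theory of Computing*, pages 265–274, 1997.

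[20] D. P. Williamson and D. B. Shmoys. *The Design of Approximation Algorithms.* Cambridge University Press, 2011.
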